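# Star-Shaped Connectivity of SGD Solutions for Over-parameterized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks trained independently by stochastic gradient descent (SGD) are usually separated by a loss barrier on the segment between them. The star domain conjecture asserts that some solution is nevertheless linearly connected to all the others, up to permutations of the neurons, at a smaller width than is needed to connect every pair. We prove that deep ReLU networks with bounded layer norms and evenly bounded output weights have such a center at polynomial width. The center can be fixed before training, and SGD solutions need no permutation to reach it. In the mean-field regime, the required width depends neither on the input dimension nor on the number of samples. Under spectral bounds on the hidden layers, it is linear in the number of samples. The proof shows that a single straight line can drop out the neurons of a trained network, one group at a time, while a narrow network takes over. We also show that depth is necessary, and we give a task on which connecting pairs of SGD solutions requires a width exponential in the dimension.

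## 1. Introduction

The loss of a deep network is far from convex, yet its minima appear to be arranged in a simple way. Solutions found by SGD can be joined by curves of nearly constant loss (Draxler et al., 2018), and a polygonal chain with one bend is enough in practice (Garipov et al., 2018). Entezari et al. (2022) conjectured that even the bend can be removed by permuting the neurons of one endpoint. The solution set would then be convex modulo permutations.

In experiments, this convexity appears only for very wide networks (Ainsworth et al., 2023). This led Sonthalia et al. (2025) to the *star domain conjecture*. It states that, already at a fraction of the width needed for convexity, there is one low-loss network, the star model, to which every SGD solution is linearly connected after a permutation. The evidence for deep nonlinear networks is empirical. The existing theorems on star-shaped connectivity cover linear networks and a two-layer teacher-student model, and their center depends on a given finite list of minima (Lin et al., 2024).

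In this work, we construct a star model for fully connected ReLU networks with $L$ hidden layers of width $N$ and a convex loss. Our contributions are the following.

**Multilayer networks.** Let $L\ge3$, and suppose that a network of width $M$ with bounded norms solves the task. *We show that, if $N\ge M\varepsilon^{-(6L+14)}$, then a single center has barrier $O(\varepsilon)$ with every network that obeys our norm bounds, on average over the orderings of its neurons.* SGD outputs its neurons in random order, so no permutation has to be applied. The narrow network can also be dispensed with. *In the mean-field regime the barrier is $O(N^{-1/(6L+16)})$ for every data distribution, and under spectral bounds it is $O((n/N)^{1/(6L+14)})$ for the training loss on $n$ samples.* In particular, two SGD solutions are connected by a path with one bend, and the same bend serves all pairs. For $L=2$, we obtain the same conclusions without an explicit rate.

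**Lower bounds.** *We show that the result fails for $L=1$, at every width.* We also exhibit a task on which *two SGD solutions have a constant barrier under every permutation up to a width exponential in the input dimension*. On this task a star model exists at a width independent of the dimension. Thus, the fraction in the conjecture can be exponentially small.

Our starting point is the idea of Shevchenko & Mondelli (2020). The neurons of a wide trained network are statistically interchangeable, so any set of them *chosen in advance* carries its proportional share of the output. Because the dropout pattern does not depend on the training run, it can be wired into a center that has never seen the solution. The new ingredient is a mechanism by which one straight line executes a whole sequence of dropout steps.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 contains the results for multilayer networks, and Section 4 the lower bounds. Section 5 describes what remains open. The proofs are in the appendices.

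**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $[N]=\{1,\dots,N\}$. The restriction of a vector $v$ to a set of coordinates $I$ is $v_I$, and $\mathbf 1$ is the all-ones vector. The ReLU $\sigma(u)=u_+=\max(u,0)$ acts entrywise.

## 2. Related Work

Connectivity along nonlinear paths has been proved in several settings. Freeman & Bruna (2017) treat two-layer ReLU networks by routing the path through a narrow reference network, and Baturin (2026) extends their argument to convex Lipschitz losses. Nguyen (2019) shows that sublevel sets are connected when a layer is wide compared with the sample size. Kuditipudi et al. (2019) prove that dropout stable networks are connected, using the dropped neurons as free space, and Nguyen et al. (2021) weaken this hypothesis. Shevchenko & Mondelli (2020) establish dropout stability for SGD in the mean-field regime. Their path has 7 segments for two layers, and more for deeper networks. We borrow from these works both the narrow reference network and the use of free neurons.

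For linear paths, Ferbach et al. (2024) prove connectivity modulo permutations for two-layer mean-field networks, and for deep networks with independent neuron weights. Their widths come from Wasserstein rates, and for Gaussian weights they grow as a tower of exponentials in the depth. Ito et al. (2026) observe that wide networks can be interpolated without permutations if the softmax temperature is recalibrated. Under conditions that they test empirically, the output along the segment is $(1-t)^{L+1}f+t^{L+1}f'$. This loss of scale is one of the obstacles that our center has to overcome.

Star-shaped solution sets were identified by Annesi et al. (2023) for the negative spherical perceptron, with methods from statistical physics. Lin et al. (2024) prove that finitely many typical minima have a common center, for linear networks and for two-layer ReLU networks with an orthonormal teacher. Their width grows with the number of minima. To our knowledge, no previous theorem gives a center for deep nonlinear networks, even for two SGD solutions.

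Finally, Czarnecki et al. (2019) show that the loss surface contains arbitrary low-dimensional patterns. They let the network read the coordinates of a section from its biases, and we use a bias as a clock in a similar spirit. They are free to choose the entire section, whereas one endpoint of our segment is a trained network unknown to the construction.

## 3. Star-Shaped Connectivity for Multilayer Networks

### 3.1. Setup

We consider a network with $L$ hidden layers of $N$ neurons, hence $L+1$ layers in total. Given $h^0=x\in\mathcal X\subseteq\mathbb R^d$, let

$$
z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad h^\ell=\sigma(z^\ell)\quad(\ell\in[L]),\qquad f_\theta(x)=Ah^L=\sum_{i=1}^N a_ih^L_i. \tag{3.1}
$$

The parameter $\theta$ collects the $W_\ell$, the $b_\ell$ and the output matrix $A$, whose columns are the $a_i$. The output may be a vector. The loss is

$$\mathcal L(\theta)=\mathbb E\,\varphi(f_\theta(x),y),$$

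where $(x,y)\sim\mathbb P$ and $x\in\mathcal X$. Both the population risk and the training loss have this form.

A permutation $\pi=(\pi_1,\dots,\pi_L)$ reorders the neurons of each hidden layer, so that $f_{\pi\theta}=f_\theta$. We write $\mathbb E_\pi$ for the average over all $\pi$. A random $\theta$ is *exchangeable* if $\pi\theta$ has the same law as $\theta$ for every $\pi$. We use the same notion of barrier as Entezari et al. (2022) and Sonthalia et al. (2025).

**Definition 3.1 (Barrier).**
$$\operatorname{Bar}(\theta,\theta')=\sup_{t\in[0,1]}\Big\{\mathcal L\big((1-t)\theta+t\theta'\big)-(1-t)\mathcal L(\theta)-t\mathcal L(\theta')\Big\}\ge0.$$

**Definition 3.2 (Center).** Let $\Theta$ be a set of parameters closed under permutations. A parameter $\theta^\star$ is an *$\varepsilon$-center* of $\Theta$ if, for every $\theta\in\Theta$,
$$\mathcal L(\theta^\star)\le\mathcal L(\theta)+\varepsilon\qquad\text{and}\qquad\mathbb E_\pi\operatorname{Bar}(\pi\theta,\theta^\star)\le\varepsilon.$$

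The conjecture asks for one good permutation, while Definition 3.2 controls the average permutation. If $\theta$ is exchangeable, Markov's inequality therefore gives, for every $\beta>0$,

$$\Pr\big\{\theta\in\Theta\ \text{ and }\ \operatorname{Bar}(\theta,\theta^\star)>\varepsilon/\beta\big\}\le\beta, \tag{3.2}$$

with no permutation at all.

### 3.2. Results for Four or More Layers

We fix $B\ge1$ and impose the following conditions on the loss and the parameters.

**(A1)** The function $\varphi(\cdot,y)$ is convex, $\mathbb E|\varphi(0,y)|<\infty$, and $|\varphi(u,y)-\varphi(v,y)|\le B(1+\|u\|+\|v\|)\|u-v\|$.

**(A2)** We have $\|z^1(x)\|\le B$ on $\mathcal X$, $\|A\|_{\rm op}\le B$, and $\|W_\ell\|_{\rm op},\|b_\ell\|\le B$ for $2\le\ell\le L$.

**(A3)** We have $\|a_i\|\le B/\sqrt N$ for all $i\in[N]$.

Condition (A1) covers the cross-entropy, and the square loss with bounded labels. Let $\mathcal S_N(B)$ be the set of width-$N$ parameters satisfying (A2), and let $\Theta_N(B)$ be the subset that also satisfies (A3). The *mean-field class* $\mathcal M_N(B)\subseteq\Theta_N(B)$ is defined by the entrywise bounds

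$$|z^1_i(x)|,\ |b_{\ell,i}|,\ \|a_i\|\le B/\sqrt N,\qquad |(W_\ell)_{ii'}|\le B/N\qquad(x\in\mathcal X,\ 2\le\ell\le L).$$

After multiplying every pre-activation by $\sqrt N$, these are the networks with bounded weights and a factor $1/N$ in front of each sum over neurons. This change of coordinates is linear, so it maps segments to segments.

Unless stated otherwise, $K$ denotes a constant that depends only on $B$ and $L$. The following result is proved in Appendix A.

**Theorem 1 (Multilayer).** *Let $L\ge3$ and assume (A1). Fix a network $\vartheta\in\mathcal S_M(B)$, a number $\varepsilon\in(0,1]$ and a width*
$$N\ge M\varepsilon^{-(6L+14)}. \tag{3.3}$$
*There are a width-$N$ parameter $\theta^\star$ and a nondecreasing function $p:[0,1]\to[0,1]$, with $p(t)=1$ for $t\ge\min(6\varepsilon,1)$, such that the following hold for every $\theta\in\Theta_N(B)$.*

**(A)** *For every $x\in\mathcal X$,*
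$$\mathbb E_\pi\sup_{t\in[0,1]}\big\|f_{(1-t)\pi\theta+t\theta^\star}(x)-(1-p(t))f_\theta(x)-p(t)f_\vartheta(x)\big\|^2\le K\varepsilon^2.$$

**(B)** *We have $|\mathcal L(\theta^\star)-\mathcal L(\vartheta)|\le K\varepsilon$ and*
$$\mathbb E_\pi\operatorname{Bar}(\pi\theta,\theta^\star)\le\big(\mathcal L(\vartheta)-\mathcal L(\theta)\big)_++K\varepsilon.$$

Part (A) says that the segment in parameter space follows a segment in function space, up to a change of time. Part (B) then comes from convexity. For example, if $\varphi\ge0$ and $\mathcal L(\vartheta)\le\varepsilon$, then $\theta^\star$ is a $K\varepsilon$-center of all of $\Theta_N(B)$.

The center works as follows. A small set of neurons computes $f_\vartheta$. Its signal is too weak to disturb the rest of the network, but much stronger than what $\theta$ sends to those neurons. Along the segment, a constant that passes through several layers of $\theta^\star$ is multiplied by a higher power of $t$ than a bias is. Comparing the two yields gate neurons that fire at prescribed times. Each gate switches off an $\varepsilon$-fraction of the last hidden layer, which removes about $\varepsilon f_\theta$ from the output by dropout stability. The same gates switch off signed copies of the last hidden layer of $\vartheta$. This turns the natural scale $t^{L+1}$ of the narrow network into $p(t)$.

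The next result, proved in Appendix B, requires no narrow network.

**Theorem 2 (Existence of centers).** *Let $L\ge3$ and assume (A1).*

**(A)** *For every data distribution, $\mathcal M_N(B)$ has a $KN^{-1/(6L+16)}$-center.*

**(B)** *If $\mathcal X$ consists of $n$ points, $\Theta_N(B)$ has a $K(n/N)^{1/(6L+14)}$-center.*

Neither bound involves the dimension $d$. The statements also apply to networks that are not minima: on the way to the center, the loss stays essentially below its chord.

### 3.3. Consequences for SGD

Assume that $\|x\|\le1$ on $\mathcal X$ and that $\varphi(\cdot,y)$ is differentiable. With the convention $\sigma'(0)=0$, consider

$$\theta^{j+1}=\theta^j-\alpha_j\nabla_\theta\varphi\big(f_{\theta^j}(x_j),y_j\big),\qquad 0\le j<k, \tag{3.4}$$

where the samples are independent of $\theta^0$. In the coordinates (3.1), step sizes independent of $N$ correspond to the mean-field scaling of Shevchenko & Mondelli (2020). Let $T=\sum_j\alpha_j$, and let $\Delta$ be an upper bound on $\max_j\|\theta^j-\theta^0\|$.

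**Lemma 3.3 (SGD solutions).** *Assume (A1). If $\theta^0$ is exchangeable, so is $\theta^k$. Moreover:*

**(A)** *If $\theta^0\in\mathcal M_N(B)$, then $\theta^k\in\mathcal M_N(B')$, where $B'$ depends only on $B,L,T,\Delta$.*

**(B)** *If $\theta^0\in\Theta_N(B)$ and the output layer is not trained, then $\theta^k\in\Theta_N(B+2\Delta)$.*

*In both cases, $\Delta$ can be chosen to depend only on $B$, $L$ and $\alpha_0,\dots,\alpha_{k-1}$. The same conclusions hold with $\Delta=T$ if the gradients are clipped to unit norm.*

The proof is in Appendix B.3. In part (A), all layers are trained. Part (B) allows independent Gaussian hidden weights with variance of order $1/N$, as in the maximal update parameterization (Yang & Hu, 2021).

Theorem 2, Lemma 3.3 and (3.2) together give a star model that is fixed before training. It does not depend on the seed, the initial distribution or the order of the samples, as long as the constants are the same. If $\theta,\theta'$ are two such SGD solutions and $\theta^\star$ is an $\varepsilon$-center, then with probability at least $1-2\beta$ the loss on the one-bend path $\theta\to\theta^\star\to\theta'$ is at most

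$$\max(\mathcal L(\theta),\mathcal L(\theta'))+\varepsilon+\varepsilon/\beta.$$

### 3.4. Extension to Three Layers

For $L=2$, there is no room for the gates. We replace them by biases of very different sizes, at the price of the explicit rate. The proof is in Appendix C.

**Theorem 3 (Three-layer).** *For $L=2$, Theorem 1 holds with (3.3) replaced by $N\ge N_0(M,B,\varepsilon)$. Consequently, $\mathcal M_N(B)$ has an $\varepsilon$-center once $N\ge N_0(B,\varepsilon)$. If $|\mathcal X|=n$, then $\Theta_N(B)$ has one once $N\ge N_0(n,B,\varepsilon)$.*

## 4. Lower Bounds

### 4.1. Setup

We use the square loss and the constant label $y=1$, with $x$ uniform on the standard basis $\{e_1,\dots,e_d\}$. For $L\ge2$, we initialize SGD as follows. The entries of $W_1$ are independent and uniform on $\{\pm1/\sqrt N\}$. All entries of $W_2,\dots,W_L$ equal $1/N$. The biases and the output weights are zero. We run (3.4) on i.i.d. samples for a fixed number $k\ge1$ of steps, with $\alpha_0=2$ and arbitrary fixed later step sizes.

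### 4.2. Results

The following result is proved in Appendix D.

**Theorem 4 (Lower bounds).**

**(A)** *Let $L=1$ and $d=1$. For every $N$, the class $\mathcal M_N(3)$ contains three permutation-invariant global minima $\theta_1,\theta_2,\theta_3$ such that, for every $\theta^\star$, the loss reaches $1/1225$ on one of the segments from $\theta_\lambda$ to $\theta^\star$.*

**(B)** *Let $L\ge2$, and let $\theta,\theta'$ be the outputs of two independent SGD runs as above. Then $\mathbb E\mathcal L(\theta)\le K/N$ and, with probability at least $1-K/N-N^2e^{-d/32}$,*
$$\min_\pi\operatorname{Bar}(\theta,\pi\theta')\ge1/20.$$
*Here $K$ depends only on $L$, $k$ and the step sizes.*

By part (A), two hidden layers are exactly what is needed for the bounded mean-field class to have a center on every task. The obstruction does not depend on the norm of $\theta^\star$, and permutations cannot remove it.

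Part (B) compares the two widths in the conjecture. Convexity modulo permutations fails for all large $N$ up to $e^{d/100}$. By Theorems 2 and 3, a star model exists at a width independent of $d$. The task is deliberately simple. The barrier is caused by the shrinking of activations under averaging, which Jordan et al. (2023) call variance collapse.

## 5. Discussion and Future Directions

We have shown that, from four layers on, the solutions of a bounded ReLU network form a star domain at polynomial width. Our threshold does not involve the width at which convexity sets in. Hence, within our model, the star domain conjecture holds for every task on which convexity needs at least twice our threshold, and the ratio of the two widths can be exponential. We make no comparison for tasks on which convexity already holds at smaller widths.

Following the definition of the solution set in Sonthalia et al. (2025), we ask that the star model have low loss. Like the star models they compute, it is not a typical output of SGD. Its layer norms are polynomial in $M$ and $1/\varepsilon$ and do not grow with $N$, but they exceed $B$. For this reason, our statements do not extend to a loss that includes a weight penalty.

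Some cases remain open. The construction uses hidden biases and has no trained output bias. An output bias shared by all solutions can be absorbed into $\varphi$, but variation between runs would enter the error. Condition (A3) excludes the kernel scaling of the output layer, and we have not verified it for Gaussian hidden weights with a trained output layer. Finally, the exponent in (3.3) is far from practical widths. It would be interesting to know whether it can be made independent of the depth.

---

# Supplementary Material (Appendix)

## A. Proof of Theorem 1

By (A2), all pre-activations and outputs of networks in $\mathcal S_N(B)$ have norm at most $K$. Thus, if $\varepsilon>1/3$, the theorem holds with $\theta^\star=0$ and $p\equiv1$. Otherwise, we replace $\varepsilon$ by $1/\lfloor1/\varepsilon\rfloor\in[\varepsilon,2\varepsilon]$, which preserves (3.3). So we assume that $\varepsilon=1/m$ for an integer $m\ge3$, and we construct $p$ with $p(t)=1$ for $t\ge3\varepsilon$.

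Set $\delta=\varepsilon/K_0$, where $K_0\ge1$ is a constant chosen in the proof of Lemma A.3. The constants denoted by $C$, and those hidden in $O(\cdot)$, depend on $B$ and $L$ but not on $K_0$. For vectors, $O(\cdot)$ refers to the Euclidean norm.

### A.1. Construction of the Center

**Time.** We write $t=\varepsilon s$ with $s\in[0,m]$, and $\bar s=\max(1,s)$. Let $s_j=(1+\varepsilon)^j$, and let $J$ be the least integer with $s_{J-1}>m$. Since $s_m<3\le m$ and $s_{m^2-1}\ge2^{m-1}>m$, we have $m<J\le m^2$.

Put $j(s)=0$ if $s<1$, and $j(s)=j$ if $s_{j-1}\le s<s_j$. Then $j(s)<J$ and $\bar s\le s_{j(s)}\le(1+\varepsilon)\bar s$. Define

$$p_j=\min(j/m,1),\qquad p(t)=p_{j(t/\varepsilon)}.$$

This function is nondecreasing and equals $1$ for $t\ge3\varepsilon$.

**Coefficients.** Let $\psi_j=p_js_j^{-(L+1)}$ for $0\le j<J$, let $\psi_J=0$, and let $c_j=\psi_{j-1}-\psi_j$ for $j\in[J]$. Then

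$$
|c_j|\le C\varepsilon s_j^{-(L+1)}\quad(1\le j<J),\qquad \sum_{i>j}c_i=\psi_j,\quad\sum_{i>j}|c_i|\le Cs_j^{-(L+1)}\quad(0\le j<J). \tag{A.1}
$$

The first bound follows from $|p_{j-1}(1+\varepsilon)^{L+1}-p_j|\le C\varepsilon$. The last follows by summing a geometric series and using $|c_J|\le s_{J-1}^{-(L+1)}$.

**The narrow network.** Let $v^\ell\in\mathbb R^{M+1}$ be the pre-activation of $\vartheta$ in layer $\ell$ with a coordinate $1$ appended, and let $u^\ell=\sigma(v^\ell)$. Then $v^1$ is affine in $x$. Absorbing the biases into the last column, we can write

$$v^\ell=V_\ell u^{\ell-1}\quad(2\le\ell\le L),\qquad f_\vartheta=V_{L+1}u^L,$$

with $\|V_\ell\|_{\rm op}\le C$ and $\|v^\ell\|\le C$.

**The neurons.** Let $P=J(M+1)$ and $I=[P]$. By (3.3),

$$P/N\le2\varepsilon^{6L+12},\qquad N\ge m^2(P+m). \tag{A.2}$$

In layers $1,\dots,L-1$, the set $\mathcal C=[M+1]$ is the *core*. In layer $L-1$, the next $J$ neurons are the *gates*. They belong to $I$, and we denote their activations by $G_1,\dots,G_J$. In layer $L$, we split $I$ into $J$ *copies* $\mathcal C_1,\dots,\mathcal C_J$ of size $M+1$. We split $[N]\setminus I$ into $m$ *groups* $\mathcal G_1,\dots,\mathcal G_m$ whose sizes differ by at most one.

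**The weights.** Set

$$\eta_\ell=\delta^{L+1-\ell}\quad(\ell\le L-1),\qquad\Lambda=\delta^{-(L+2)},\qquad\gamma_j=(1+\varepsilon/2)\,s_{j-1}^{L-2}.$$

We define $\theta^\circ$ by listing the affine map that feeds each set of neurons. All its other entries are zero.

| Neurons | Affine map |
|---|---|
| core of layer $1$ | $\eta_1v^1(x)$ |
| core of layer $\ell$, $2\le\ell\le L-1$ | $\delta^{-1}V_\ell h^{\ell-1}_{\mathcal C}$ |
| gate $j\in[J]$ | $\delta^{-1}h^{L-2}_{M+1}-\delta^2\gamma_j$ |
| copy $j\in[J]$ | $\delta^{-2}V_Lh^{L-1}_{\mathcal C}-\Lambda G_j\mathbf 1$ |
| each neuron of group $j\in[m]$ | $-\Lambda G_j/\sqrt N$ |
| output | $\sum_{j=1}^Jc_jV_{L+1}h^L_{\mathcal C_j}$ |

The center is $\theta^\star=\theta^\circ/\varepsilon$. Thus, the segment from $\theta$ to $\theta^\star$ is $\theta_t=(1-t)\theta+s\theta^\circ$.

### A.2. Dropout Stability

Fix $\theta\in\Theta_N(B)$ and $x\in\mathcal X$. Let $\hat z^\ell(t)$ be the pre-activations of the network $(1-t)\theta$ at $x$. By (A2) and induction on $\ell$, the curve $t\mapsto\hat z^\ell(t)$ is bounded by $C$, is $C$-Lipschitz, and vanishes at $t=1$. Let $\hat h=\sigma(\hat z^L(0))$ be the last hidden layer of $\theta$, and define

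$$
\xi=\max_{\ell\in[L]}\sup_{t\in[0,1]}\|\hat z^\ell_I(t)\|,
$$
$$
D=\max_{0\le j\le m}\Big\|\sum_{k>j}\sum_{i\in\mathcal G_k}a_i\hat h_i-(1-p_j)f_\theta(x)\Big\|+\max_{j\in[m]}\sum_{i\in\mathcal G_j}\|a_i\|\hat h_i.
$$

The first quantity measures the signal that $\theta$ sends to the reserved neurons. The second measures the stability of $\theta$ under dropping the groups in order.

**Lemma A.1 (Most orderings are dropout stable).** *Suppose that $N\ge m^2(P+m)$. If $\xi$ and $D$ are computed for $\pi\theta$, then $\mathbb E_\pi\xi^2\le CP/N$ and $\mathbb E_\pi D^2\le C\varepsilon^2$.*

*Proof.* For a fixed $v\in\mathbb R^N$, we have $\mathbb E_\pi\|(\pi_\ell v)_I\|^2=(P/N)\|v\|^2$. The pre-activations of $(1-t)\pi\theta$ are $\pi_\ell\hat z^\ell(t)$. Integrating the derivative from $t=1$ gives

$$\mathbb E_\pi\sup_t\|(\pi_\ell\hat z^\ell(t))_I\|^2\le\int_0^1\mathbb E_\pi\|(\pi_\ell\,\partial_t\hat z^\ell(t))_I\|^2\,dt\le CP/N.$$

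Summing over $\ell$ proves the first claim.

Next, let $g_1,\dots,g_N$ be vectors with mean $\bar g$, and let $\mathcal A\subseteq[N]$ be a uniformly random set of a given size. Then

$$\mathbb E\Big\|\sum_{i\in\mathcal A}g_i-|\mathcal A|\bar g\Big\|^2=\frac{|\mathcal A|(N-|\mathcal A|)}{N(N-1)}\sum_i\|g_i-\bar g\|^2\le\sum_i\|g_i\|^2.$$

For $g_i=a_i\hat h_i$ and for $g_i=\|a_i\|\hat h_i$, condition (A3) gives $\sum_i\|g_i\|^2\le C/N$ and $N\|\bar g\|\le C$. The set $\bigcup_{k>j}\mathcal G_k$ has relative size within $(P+m)/N$ of $1-p_j$, and each group has relative size at most $2\varepsilon$. Bounding the largest squared deviation by the sum of all $2m+1$ of them, we obtain

$$\mathbb E_\pi D^2\le C\Big(\frac mN+\frac{(P+m)^2}{N^2}+\varepsilon^2\Big)\le C\varepsilon^2.\qquad\square$$

The next lemma shows that negative shifts of the pre-activations act like dropout.

**Lemma A.2 (Switching off groups).** *Let $w\in\mathbb R^N$, let $j\ge0$ be an integer, and let $\lambda>0$ and $\mu\ge0$. Suppose that $\beta_1,\dots,\beta_m\ge0$ satisfy $\beta_k\ge\lambda/\sqrt N$ for $k<j$ and $\beta_k\le\mu/\sqrt N$ for $k>j$. Then*

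$$\Big\|\sum_{k=1}^m\sum_{i\in\mathcal G_k}a_i\sigma(w_i-\beta_k)-(1-p_j)f_\theta(x)\Big\|\le\frac{B\|w\|^2}{\lambda}+\mathbb 1_{\{j\le m\}}\Big(B\|w-\hat z^L(0)\|+B\mu+D\Big).$$

*Proof.* For $\beta>0$, we have $\sigma(u-\beta)\le u^2/\beta$. By (A3), the groups $k<j$ therefore contribute at most $B\|w\|^2/\lambda$ in norm. If $j>m$, these are all the groups and $p_j=1$.

Let $j\le m$. In the groups $k\ge j$, replacing $w$ by $\hat z^L(0)$ costs at most $B\|w-\hat z^L(0)\|$. In the groups $k>j$, replacing $\beta_k$ by $0$ costs at most $B\mu$. Group $j$, if $j\ge1$, then contributes at most $\sum_{i\in\mathcal G_j}\|a_i\|\hat h_i$. The claim follows from the definition of $D$. $\square$

### A.3. Part (A)

**Lemma A.3 (Dropout stability implies linear connectivity to the center).** *For a suitable $K_0=K_0(B,L)$, the following hold for all $\theta\in\Theta_N(B)$, $x\in\mathcal X$ and $t\in[0,1]$.*

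*(i) We have $\|f_{\theta_t}(x)\|\le C\delta^{-(2L+2)}$.*

*(ii) If $\xi\le\delta^{L+3}$, then $\|f_{\theta_t}(x)-(1-p(t))f_\theta(x)-p(t)f_\vartheta(x)\|\le C\varepsilon+D$.*

*Proof.* Let $z^\ell,h^\ell,G_j$ refer to the network $\theta_t$. Then $z^\ell$ is the sum of

$$w^\ell=(1-t)(W_\ell h^{\ell-1}+b_\ell)$$

and $s$ times the map in the table.

For (i), note that the terms containing $\gamma_j$ or $G_j$ can only decrease the activations of the layer they enter. We have $s\le1/\delta$, $\sqrt J\le1/\delta$ and $\|h^1\|\le C$. The quantity $1+\|h^\ell\|$ grows by a factor at most $C\delta^{-2}$ in each of the layers $2,\dots,L-2$. It grows by at most $C\delta^{-3}$ in layer $L-1$, and by at most $C\delta^{-4}$ in layer $L$. By (A.1), the output matrix has norm at most $C/\delta$. The exponents add up to $2(L-3)+3+4+1=2L+2$.

We now prove (ii). Let $\rho_\ell=\|h^\ell-\sigma(\hat z^\ell(t))\|$. We have $w^1=\hat z^1(t)$, and

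$$\|w^\ell-\hat z^\ell(t)\|\le B\rho_{\ell-1}\qquad(\ell\ge2). \tag{A.3}$$

*Step 1: the core.* We claim that

$$
\|h^\ell_{\mathcal C}-\eta_\ell s^\ell u^\ell\|\le C\delta\eta_\ell\bar s^{\ell}\quad(\ell\le L-1),\qquad\rho_\ell\le C\eta_\ell s\bar s^{\ell-1}\quad(\ell\le L-2). \tag{A.4}
$$

For $\ell=1$, the vector $z^1$ equals $\hat z^1(t)$ plus $s\eta_1v^1$ on the core. Both claims follow, since $\xi\le\delta\eta_1$.

Let $2\le\ell\le L-1$, and recall that $\eta_{\ell-1}=\delta\eta_\ell$. The induction hypothesis and (A.3) give

$$
s\delta^{-1}V_\ell h^{\ell-1}_{\mathcal C}=\eta_\ell s^\ell v^\ell+O(\delta\eta_\ell s\bar s^{\ell-1}),\qquad\|w^\ell-\hat z^\ell(t)\|\le C\delta\eta_\ell s\bar s^{\ell-2}. \tag{A.5}
$$

Hence, $\|z^\ell_{\mathcal C}-\eta_\ell s^\ell v^\ell\|\le\xi+C\delta\eta_\ell s\bar s^{\ell-1}$. Moreover, the restriction of $z^\ell-\hat z^\ell(t)$ to the neurons that are not gates has norm at most $C\eta_\ell s\bar s^{\ell-1}$. Since $\sigma$ is $1$-Lipschitz and positively homogeneous, (A.4) follows.

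*Step 2: the gates.* The last coordinate of $u^{L-2}$ is $1$, and $\eta_{L-2}=\delta^3$. By (A.4) and (A.5),

$$G_j=\sigma\big(\delta^2s(s^{L-2}-\gamma_j)+e_j\big),\qquad|e_j|\le\xi+C_1\delta^3s\bar s^{L-2}. \tag{A.6}$$

In particular, $G_j\le C\delta^2\bar s^{L-1}$. There are $J\le\delta^{-2}$ gates, so Step 1 yields $\rho_{L-1}\le C\delta\bar s^{L-1}$. By (A.3),

$$\|w^L-\hat z^L(t)\|\le C\delta\bar s^{L-1}. \tag{A.7}$$

Let $q_j=w^L_{\mathcal C_j}+s\delta^{-2}V_Lh^{L-1}_{\mathcal C}$ be the pre-activation of copy $j$ without its gate term. By (A.4), (A.7) and $\xi\le\delta$,

$$q_j=s^Lv^L+O(\delta\bar s^L),\qquad\|q_j\|\le C_2\bar s^L. \tag{A.8}$$

The constants $C_1,C_2$ do not depend on $K_0$, and we now fix $K_0=8\max(C_1+1,C_2)$.

Suppose first that $s\ge\delta$. Then $\xi\le\delta^3s$, so $|e_j|\le(\varepsilon/8)\delta^2s\bar s^{L-2}$. If $j>j(s)$, then $\bar s\le s_{j-1}$, and thus $\gamma_j-s^{L-2}\ge(\varepsilon/2)\bar s^{L-2}$. If $1\le j<j(s)$, then $s\ge s_j$. As $L\ge3$, this gives $s^{L-2}\ge(1+\varepsilon)s_{j-1}^{L-2}$, and thus $s^{L-2}-\gamma_j\ge(\varepsilon/4)s^{L-2}$. Consequently, for $s\ge\delta$,

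$$G_j=0\quad\text{if }j>j(s),\qquad G_j\ge\varepsilon\delta^2\bar s^{L-1}/8\quad\text{if }1\le j<j(s). \tag{A.9}$$

If instead $s<\delta$, then $s^{L-2}-\gamma_j\le-1/2$ and $C_1\delta\le1/8$. In this case, (A.6) gives

$$G_j\le\xi\qquad\text{for all }j. \tag{A.10}$$

We split the output as $f_{\theta_t}(x)=F_1+F_2+F_3$, where

$$F_1=s\sum_{i=1}^Jc_iV_{L+1}\sigma(q_i-s\Lambda G_i\mathbf 1),\qquad F_2=(1-t)\sum_{i\in I}a_ih^L_i,\qquad F_3=(1-t)\sum_{i\notin I}a_ih^L_i.$$

*Step 3: the copies.* If $s<\delta$, then $p(t)=0$, and $\|F_1\|\le C\delta$ by (A.1) and (A.8). Let $s\ge\delta$ and $j=j(s)$. There are three kinds of terms in $F_1$.

- For $i<j$, (A.9) gives $s\Lambda G_i\ge\varepsilon\delta^{-L}\bar s^L/8\ge C_2\bar s^L$. By (A.8), these terms vanish.
- The term $i=j$, if $j\ge1$, has norm at most $C|c_j|\bar s^{L+1}\le C\varepsilon$.
- For $i>j$, we have $G_i=0$. By (A.1) and (A.8), these terms sum to
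$$s^{L+1}\psi_jf_\vartheta(x)+O\Big(\delta\bar s^{L+1}\sum_{i>j}|c_i|\Big)=p_j(s/s_j)^{L+1}f_\vartheta(x)+O(\delta).$$

Either $j=0$ and $p_j=0$, or $(1+\varepsilon)^{-1}\le s/s_j\le1$. In all cases,

$$F_1=p(t)f_\vartheta(x)+O(\varepsilon).$$

Furthermore, condition (A3), together with (A.8) and (A.2), gives

$$\|F_2\|\le B\sqrt{P/N}\,\sqrt J\,C_2m^L\le C\varepsilon.$$

*Step 4: the groups.* We apply Lemma A.2 with $w=w^L$, $j=j(s)$ and $\beta_k=s\Lambda G_k/\sqrt N$. By (A.9) and (A.10), its hypotheses hold with

$$\lambda=\varepsilon\delta^{-L}\bar s^L/8,\qquad\mu=\Lambda\xi\le\delta.$$

By (A.7), we have $\|w^L\|\le C\bar s^{L-1}$. Since $\bar s\le1/\varepsilon$,

$$\|w^L\|^2/\lambda\le C\bar s^{L-2}\delta^L/\varepsilon\le C\varepsilon.$$

If $j(s)\le m$, then $s<3$ and $t<3\varepsilon$. In that case, (A.7) and the Lipschitz continuity of $\hat z^L$ give $\|w^L-\hat z^L(0)\|\le C\varepsilon$. Finally, $t(1-p(t))\le3\varepsilon$ for all $t$, so the factor $1-t$ costs $O(\varepsilon)$. Therefore,

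$$\|F_3-(1-p(t))f_\theta(x)\|\le C\varepsilon+D.$$

Adding the estimates for $F_1,F_2,F_3$ proves (ii). $\square$

*Proof of Theorem 1, part (A).* Let $\mathcal E=\mathcal E(\pi,x)$ be the supremum over $t$ of the norm in the statement. We apply Lemma A.3 to $\pi\theta$, using (ii) on the event $\{\xi\le\delta^{L+3}\}$ and (i) on its complement. By Markov's inequality, Lemma A.1 and (A.2),

$$\mathbb E_\pi\mathcal E^2\le C(\varepsilon^2+\mathbb E_\pi D^2)+C\delta^{-(4L+4)}\,\frac{\mathbb E_\pi\xi^2}{\delta^{2L+6}}\le C\varepsilon^2+C\delta^{-(6L+10)}\varepsilon^{6L+12}\le K\varepsilon^2.\qquad\square$$

### A.4. Part (B)

At $t=1$, part (A) gives $\|f_{\theta^\star}(x)-f_\vartheta(x)\|\le K\varepsilon$ on $\mathcal X$. Hence, $|\mathcal L(\theta^\star)-\mathcal L(\vartheta)|\le K\varepsilon$ by (A1). The functions $f_\theta$ and $f_\vartheta$ are bounded by $K$, so (A1) also gives, for all $t$,

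$$\mathcal L\big((1-t)\pi\theta+t\theta^\star\big)\le(1-p(t))\mathcal L(\theta)+p(t)\mathcal L(\vartheta)+K\,\mathbb E_x(\mathcal E+\mathcal E^2).$$

Subtracting the chord, we obtain

$$\operatorname{Bar}(\pi\theta,\theta^\star)\le\sup_t\,(p(t)-t)\big(\mathcal L(\vartheta)-\mathcal L(\theta)\big)+K\varepsilon+K\,\mathbb E_x(\mathcal E+\mathcal E^2).$$

We have $-3\varepsilon\le p(t)-t\le1$ and $|\mathcal L(\vartheta)-\mathcal L(\theta)|\le K$. Thus, the supremum is at most $(\mathcal L(\vartheta)-\mathcal L(\theta))_++K\varepsilon$. Averaging over $\pi$ and using part (A) concludes the proof. $\square$

## B. Proofs of Theorem 2 and Lemma 3.3

### B.1. Theorem 2, Part (A)

We use a sampling argument in the style of Maurey. It is a version of the dropout stability of Shevchenko & Mondelli (2020) that needs no information on the training dynamics.

**Lemma B.1 (Narrow subnetworks).** *For every $\theta\in\mathcal M_N(B)$ and $M\ge1$, there is $\vartheta\in\mathcal M_M(B)$ with $\mathcal L(\vartheta)\le\mathcal L(\theta)+K/\sqrt M$.*

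*Proof.* Put $Z^\ell=\sqrt Nz^\ell$, $\omega_\ell=NW_\ell$, $\tilde b_\ell=\sqrt Nb_\ell$ and $\tilde a_i=\sqrt Na_i$. Then $|Z^\ell_i|\le K$ and, for $\ell\ge2$,

$$Z^\ell_i=\frac1N\sum_{i'}(\omega_\ell)_{ii'}\sigma(Z^{\ell-1}_{i'})+\tilde b_{\ell,i},\qquad f_\theta=\frac1N\sum_i\tilde a_i\sigma(Z^L_i).$$

In each layer, sample $M$ indices uniformly with replacement, independently across layers. Set $\tilde Z^1=Z^1$. Define $\tilde Z^\ell_i$ for all $i\in[N]$, and the output $\tilde f$, by the same recursion with each average taken over the sampled indices. The sampled neurons form a network $\vartheta\in\mathcal M_M(B)$ with $f_\vartheta=\tilde f$.

Fix $x$, and let $r_\ell=\max_i(\mathbb E|\tilde Z^\ell_i-Z^\ell_i|^2)^{1/2}$, so that $r_1=0$. The vector $\tilde Z^{\ell-1}$ is independent of the indices sampled in layer $\ell-1$. Hence, replacing it by $Z^{\ell-1}$ in the sampled average costs at most $Br_{\ell-1}$ in $L^2$. What remains is an unbiased average of $M$ independent bounded terms. Thus, $r_\ell\le Br_{\ell-1}+K/\sqrt M$.

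The same step for the output gives $\mathbb E\|\tilde f(x)-f_\theta(x)\|^2\le K/M$. By (A1), we get $\mathbb E\mathcal L(\vartheta)\le\mathcal L(\theta)+K/\sqrt M$, and some realization attains this bound. $\square$

Take $M=\lceil N^{2/(6L+16)}\rceil\le N$. Choose $\vartheta\in\mathcal S_M(B)$ whose loss is within $1/\sqrt M$ of the infimum over $\mathcal S_M(B)$. By Lemma B.1, we have $\mathcal L(\vartheta)\le\mathcal L(\theta)+K/\sqrt M$ simultaneously for all $\theta\in\mathcal M_N(B)$. Apply Theorem 1 with $\varepsilon=(M/N)^{1/(6L+14)}$. Both $\varepsilon$ and $1/\sqrt M$ are at most $KN^{-1/(6L+16)}$, which proves the claim. $\square$

### B.2. Theorem 2, Part (B)

We use the sparsification theorem of Batson et al. (2012) in the following form. If $\sum_ig_ig_i^{\sf T}$ is the identity on an $r$-dimensional space, then there are weights $\nu_i\ge0$, at most $4r$ of them nonzero, such that $\sum_i\nu_ig_ig_i^{\sf T}$ has all its eigenvalues in $[1,9]$.

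Apply this to the projections of the coordinate vectors onto a subspace $U\subseteq\mathbb R^N$ of dimension at most $r$. We obtain a matrix $Q\in\mathbb R^{4r\times N}$, whose rows are nonnegative multiples of coordinate vectors, such that

$$\|v\|\le\|Qv\|\le3\|v\|\quad(v\in U),\qquad\sigma(Qz)=Q\sigma(z)\quad(z\in\mathbb R^N). \tag{B.1}$$

**Lemma B.2 (Exact compression).** *If $|\mathcal X|=n$ and $\theta\in\mathcal S_N(B)$, there is $\vartheta\in\mathcal S_{8n+4}(3B)$ with $f_\vartheta=f_\theta$ on $\mathcal X$.*

*Proof.* Let $H_\ell$ be the span of the vectors $h^\ell(x)$, $x\in\mathcal X$. Let $U_\ell$ be the span of $H_\ell$, of $b_\ell$ and of the vectors $z^\ell(x)$. Then $\dim U_\ell\le2n+1$ and $W_\ell H_{\ell-1}\subseteq U_\ell$. Take $Q_\ell$ as in (B.1) for $U_\ell$. Let $R_\ell$ be the orthogonal projection onto $Q_\ell H_\ell$, followed by the inverse of $Q_\ell|_{H_\ell}$. Its range lies in $H_\ell$, and $\|R_\ell\|_{\rm op}\le1$.

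Let $\vartheta$ have weights $Q_1W_1$ and $Q_\ell W_\ell R_{\ell-1}$ for $\ell\ge2$, biases $Q_\ell b_\ell$, and output matrix $AR_L$. By induction, its pre-activations on $\mathcal X$ are $Q_\ell z^\ell(x)$, so its output is $f_\theta(x)$. The norm bounds follow from (B.1). $\square$

Let $M=8n+4$. If $N<M$, the claim holds with $\theta^\star=0$. Otherwise, let $\varepsilon=(M/N)^{1/(6L+14)}$, and choose $\vartheta\in\mathcal S_M(3B)$ whose loss is within $\varepsilon$ of the infimum over this set. By Lemma B.2, $\mathcal L(\vartheta)\le\mathcal L(\theta)+\varepsilon$ for all $\theta\in\Theta_N(B)$. Theorem 1, with $3B$ in place of $B$, concludes the proof. $\square$

### B.3. Lemma 3.3

Each step of (3.4) commutes with permutations, also with clipping or with a frozen output layer. Hence, exchangeability is preserved.

Since $\|x\|\le1$, a parameter within distance $r$ of $\mathcal S_N(B)$ belongs to $\mathcal S_N(B+2r)$. This proves (B). On that set, backpropagation and (A1) bound the gradient norm by a function of $B,L,r$. Induction on $j$ then gives the claim about $\Delta$. With clipping, step $j$ has length at most $\alpha_j$.

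For (A), let $K$ depend also on $\Delta$. For neuron $i$ in layer $\ell$, let $o$ be the norm of its column of outgoing weights. Let $r$ be the norm of its row of incoming weights plus $|b_{\ell,i}|$ if $\ell\ge2$, and let $r=\sup_{x\in\mathcal X}|z^1_i(x)|$ if $\ell=1$. All iterates lie in $\mathcal S_N(B+2\Delta)$, so

$$h^\ell_i\le Kr,\qquad|\partial\varphi/\partial z^\ell_i|\le Ko.$$

Thus, step $j$ changes $r$ by at most $K\alpha_jo$, and $o$ by at most $K\alpha_jr$. Initially $r+o\le3B/\sqrt N$, so $r+o\le3Be^{KT}/\sqrt N$ throughout. This bounds the first-layer pre-activations, the later biases and the output weights.

Finally, for $\ell\ge2$, step $j$ changes the entry $(W_\ell)_{ii'}$ by at most

$$\alpha_j|\partial\varphi/\partial z^\ell_i|\,h^{\ell-1}_{i'}\le K\alpha_je^{2KT}/N.$$

Summing over $j$ proves (A). $\square$

## C. Proof of Theorem 3

As in Appendix A, we take $\varepsilon=1/m$ with $m\ge3$, and we keep the notation $u^\ell,v^\ell,V_\ell,p_j$. Constants denoted by $C'\ge1$ may depend on $M,B,\varepsilon$.

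Let $\tau_k=\varepsilon^{2(m-k)+1}$ for $0\le k\le m$. Let $p$ be the continuous piecewise linear function with $p(\tau_k)=k/m$ that vanishes on $[0,\tau_0]$ and equals $1$ on $[\varepsilon,1]$. Put $j(t)=0$ for $t<\tau_0$, $j(t)=j$ for $\tau_{j-1}\le t<\tau_j$, and $j(t)=m+1$ for $t\ge\varepsilon$. Then $|p(t)-p_{j(t)}|\le\varepsilon$.

Let $C_0=C_0(B)$ be a bound on $\|v^2\|$. The function $(u,t)\mapsto p(t)\sigma(u)/t^3$, extended by zero at $t=0$, is continuous on $[-C_0,C_0]\times[0,1]$. Finite sums of ReLU ridge functions are uniformly dense in the continuous functions on this rectangle (Leshno et al., 1993). So the function is within $\varepsilon/\sqrt{M+1}$ of some sum $\sum_{j=1}^Jc_j\sigma(\kappa_ju+\nu_jt+\gamma_j)$, whose coefficients depend only on $M,B,\varepsilon$. We substitute for $u$ each coordinate of $tv^2$ and multiply by $t^2$. This gives

$$\Big\|\sum_{j=1}^Jc_j\,t\,\sigma\big(t^2(\kappa_jv^2+\nu_j\mathbf 1)+t\gamma_j\mathbf 1\big)-p(t)u^2\Big\|\le\varepsilon\qquad(t\in[0,1]), \tag{C.1}$$

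where the superscripts on $u^2$ and $v^2$ are layer indices.

With this $J$, define $P$, $I$, the core, the copies and the groups as before. There are no gates. For a number $\eta\in(0,1]$ to be chosen, $\theta^\star$ is given by the following maps.

| Neurons | Affine map |
|---|---|
| core of layer $1$ | $\eta v^1(x)$ |
| copy $j\in[J]$ | $\eta^{-1}(\kappa_jV_2h^1_{\mathcal C}+\nu_jh^1_{M+1}\mathbf 1)+\gamma_j\mathbf 1$ |
| each neuron of group $k\in[m]$ | $-1/(\varepsilon\tau_k\sqrt N)$ |
| output | $\sum_jc_jV_3h^2_{\mathcal C_j}$ |

Along $\theta_t=(1-t)\theta+t\theta^\star$, with $w^2$ defined as in the proof of Lemma A.3, we have

$$\|h^1_{\mathcal C}-\eta tu^1\|\le\xi,\qquad\|w^2-\hat z^2(t)\|\le C\eta.$$

Thus, the pre-activation of copy $j$ is within $C'(\eta+\xi/\eta)$ of the argument of $\sigma$ in (C.1). The output weights of $\theta^\star$ therefore produce $p(t)f_\vartheta(x)$, up to an error $C\varepsilon+C'(\eta+\xi/\eta)$. The output weights of $\theta$ on the copies contribute at most $C'\sqrt{P/N}\,(1+\xi/\eta)$.

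For the groups, we apply Lemma A.2 with $w=w^2$, $j=j(t)$ and $\beta_k=t/(\varepsilon\tau_k\sqrt N)$. If $k<j(t)$, then $t\ge\tau_k$. If $k>j(t)$, then $t\le\tau_{k-1}=\varepsilon^2\tau_k$. So we may take $\lambda=1/\varepsilon$ and $\mu=\varepsilon$. Also, $\|w^2\|\le C$, and $\|w^2-\hat z^2(0)\|\le C(\varepsilon+\eta)$ whenever $j(t)\le m$. Altogether,

$$\sup_t\|f_{\theta_t}(x)-(1-p(t))f_\theta(x)-p(t)f_\vartheta(x)\|\le C\varepsilon+D+C'\big(\eta+\xi/\eta+\sqrt{P/N}\big).$$

We choose $\eta=\varepsilon/C'$ and apply this bound to $\pi\theta$. By Lemma A.1, its second moment is at most $K\varepsilon^2$ once $N\ge N_0(M,B,\varepsilon)$. This proves part (A), and part (B) follows as in Appendix A.4. The statements about centers follow from Lemmas B.1 and B.2, which hold at every depth. $\square$

## D. Proof of Theorem 4

### D.1. Part (A)

For $\lambda\in\{1,2,3\}$, let every neuron of $\theta_\lambda$ have input weight $1/(\lambda\sqrt N)$, bias $0$ and output weight $\lambda/\sqrt N$. Then $f_{\theta_\lambda}(1)=1$, so $\theta_\lambda$ has zero loss.

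Let $\theta^\star$ be arbitrary, with output weights $a_i^\star$ and pre-activations $z_i^\star$ at $x=1$. At $t=1/(1+\lambda)$, we have $1-t=\lambda t$. Hence, the output of $(1-t)\theta_\lambda+t\theta^\star$ is

$$t^2\sum_i\Big(\frac{\lambda^2}{\sqrt N}+a^\star_i\Big)\sigma\Big(\frac1{\sqrt N}+z^\star_i\Big)=\frac{\lambda^2G+F}{(1+\lambda)^2},$$

where $F$ and $G$ do not depend on $\lambda$. Write this output as $1+r_\lambda$, so that

$$\lambda^2G+F=(1+\lambda)^2(1+r_\lambda).$$

Combining the three equations with coefficients $5,-8,3$ eliminates $F$ and $G$, and leaves $20r_1-72r_2+48r_3=4$. Thus, some $|r_\lambda|$ is at least $1/35$, and the corresponding loss is at least $1/1225$. $\square$

### D.2. Part (B)

Let $\mu(x)$ be the fraction of first-layer neurons that are active on $x$ at initialization. At initialization, every neuron in layers $2,\dots,L$ has activation $\mu(x)/\sqrt N$.

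Let $\bar\theta$ be the initialization with all output weights set to $2/\sqrt N$. Then $f_{\bar\theta}(x)=2\mu(x)$, and the residual $r(x)=2\mu(x)-1$ satisfies $\mathbb E\,r(x)^2=1/N$. The first SGD step changes only the output weights, which become $4\mu(x_0)/\sqrt N$. Therefore, $\|\theta^1-\bar\theta\|=2|r(x_0)|$.

By Lemma 3.3, all iterates and $\bar\theta$ lie in the convex set $\mathcal S_N(K)$. On this set, $f_\theta(x)$ is bounded by a constant and is Lipschitz in $\theta$, with a bounded backpropagation gradient. Thus, for $j\ge1$,

$$\|\theta^{j+1}-\bar\theta\|\le\|\theta^j-\bar\theta\|+K|f_{\theta^j}(x_j)-1|\le K\big(\|\theta^j-\bar\theta\|+|r(x_j)|\big).$$

Since $k$ is fixed, the output $\theta=\theta^k$ satisfies

$$\mathbb E\|\theta-\bar\theta\|^2\le K/N,\qquad\mathbb E\mathcal L(\theta)\le K/N. \tag{D.1}$$

Define $\bar\theta'$ in the same way for the second run. Take one row of the initial $W_1$ from each run. The number of coordinates in which both rows are positive is binomial with parameters $d$ and $1/4$. By Hoeffding's inequality and a union bound, with probability at least $1-N^2e^{-d/32}$, this number is at most $3d/8$ for all $N^2$ pairs of rows.

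On this event, fix any $\pi$ and consider the midpoint $(\bar\theta+\pi\bar\theta')/2$. Its layers after the first coincide with those of $\bar\theta$. A first-layer neuron outputs $1/\sqrt N$ on a basis vector if both matched rows are positive in that coordinate, and $0$ otherwise. The mean output over the data is therefore at most $3/4$. By Jensen's inequality, the loss of this midpoint is at least $1/16$.

By Lipschitz continuity, simultaneously for all $\pi$,

$$\operatorname{Bar}(\theta,\pi\theta')\ge\frac1{16}-K\big(\|\theta-\bar\theta\|+\|\theta'-\bar\theta'\|\big)-\frac{\mathcal L(\theta)+\mathcal L(\theta')}2.$$

By (D.1) and Markov's inequality, the subtracted terms total at most $1/80$, except with probability $K/N$. This gives the bound $1/20$. $\square$
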